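# Adjustment Sets of Maximum Support in Markov Equivalent DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain graph represents a class of Markov equivalent DAGs, and efficient algorithms are known for finding an adjustment set that is valid in all of them. Often there is no such set, and the class may split into exponentially many parts with no adjustment set in common. We ask for the set that is valid in the largest number of DAGs. For one exposure, any set of outcomes and any set of measurable covariates, we find this set exactly in polynomial time. We also show that it is valid in a fraction $\Omega(\log n/(n^2\log\log n))$ of the DAGs that admit adjustment at all, where $n$ is the number of nodes, and that this order is sharp. With two exposures, with mandatory covariates, or with a mixed graph that is not a chain graph, the problem becomes NP-hard and the fraction can be exponentially small.

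## 1 Introduction

To estimate a causal effect by covariate adjustment, one has to choose a set of covariates. If the causal directed acyclic graph (DAG) is known, the valid choices are described by a complete graphical criterion (Shpitser, VanderWeele, and Robins 2010) and can be computed efficiently (van der Zander, Liśkiewicz, and Textor 2014).

Usually data and background knowledge determine only a class of Markov equivalent DAGs. Van der Zander and Liśkiewicz (2016) treat classes given by a chain graph. They reduce the input to a *restricted chain graph* and find an adjustment set common to all its DAGs whenever one exists. Perković, Kalisch, and Maathuis (2017) do the same for general background knowledge. If the DAGs have no common set, these methods report failure, even when one set is valid in nearly all of them.

```
V1 ── X ── V3 ── Y
      │
      V2
```

*Figure 1: A chain graph representing five DAGs, one for each choice of the source. Relative to $(X,Y)$, the empty set is valid in three of them and $\{V_3\}$ in the other two. Yet $\{V_3\}$ is the most frequent parent set of $X$.*

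The usual response is to list all possibilities. The IDA method runs through the possible parent sets of the exposure (Maathuis, Kalisch, and Bühlmann 2009), and Guo and Perković (2021) list the possible effects without repetition. These lists can be exponentially long. The complete undirected graph on $n$ nodes has $2^{n-2}$ possible adjustment sets, no two of which are valid in the same DAG.

The frequency of each individual parent set can be computed (Ghassami et al. 2019), even in polynomial time (Wienöbst, Bannach, and Liśkiewicz 2023). This does not find the most frequent one, and Figure 1 shows that the most frequent parent set need not be the best adjustment set. Closest to our question is the work of Hu and van der Pas (2025). Given a skeleton, they estimate by sampling the posterior probability that a set is valid. Since there are too many sets, they test a short list of candidates, with no guarantee that the best set is on it.

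In this paper we study the *support* of a set, that is, the number of represented DAGs in which it is valid. If these DAGs are considered equally likely, the support is proportional to the probability of validity. For one exposure in a chain graph, we give an exact polynomial-time algorithm for maximizing the support and determine how small the maximum can be. We then show that three slight extensions of this setting are intractable. To our knowledge, neither the complexity nor the worst-case value of this problem was known.

The next two sections contain definitions and background, and Section 4 states the results. Sections 5 and 6 reduce supports to a counting formula. Sections 7 to 9 derive the bounds, the algorithm and the hardness results. Three calculations are given in the appendix.

## 2 Definitions

We consider mixed graphs $\mathcal G$ on a set $\mathbf V$ of $n$ nodes, with directed and undirected edges. A *v-structure* is an induced subgraph $u\to v\leftarrow u'$. An *extension* of $\mathcal G$ is a DAG that has the same v-structures as $\mathcal G$ and is obtained by orienting its undirected edges. The set of extensions is $CE(\mathcal G)$, and we always assume that it is nonempty.

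A *chain graph* (CG) is a mixed graph without semi-directed cycles. Its *chain components* are the connected components of its undirected part. A *restricted chain graph* (RCG) is a CG with chordal chain components and no induced subgraph $u\to v-u'$. A *CPDAG* is the union of all DAGs of a Markov equivalence class. Every CPDAG is an RCG (Andersson, Madigan, and Perlman 1997).

An *acyclic moral orientation* (AMO) of an undirected graph is an acyclic orientation in which the parents of every node form a clique. Cliques may be empty. An AMO orders every clique linearly. A clique is *initial* if none of its nodes has a parent outside it. Reordering an initial clique gives another AMO. We identify induced subgraphs with their node sets.

We use the following known facts.

- **(F1)** A CG can be converted in time $\mathcal O(n^4)$ to an RCG with the same extensions. In an RCG, all nodes of a chain component have the same parents (van der Zander and Liśkiewicz 2016, Proposition 7 and Lemma 25).
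- **(F2)** The extensions of an RCG are obtained by choosing an AMO of each chain component independently (Hauser and Bühlmann 2012).
- **(F3)** Every clique of a chordal graph, in any prescribed order, is initial in some AMO. Maximum cardinality search finds such an AMO in linear time (Tarjan and Yannakakis 1984).
- **(F4)** The AMOs of a chordal graph can be counted with $\mathcal O(n^4)$ operations (Wienöbst, Bannach, and Liśkiewicz 2023). By (F1) and (F2), so can the extensions of a CG.

Running times count arithmetic operations on integers of $\mathcal O(n\log n)$ bits.

In an AMO a chordless path has no collider. Hence an AMO of a connected graph has exactly one source. We will use another consequence repeatedly.

**Lemma 1.** *In an AMO, let $C$ be a connected set and let $v\notin C$ have a neighbor but no parent in $C$. Then every node of $C$ is a descendant of $v$.*

*Proof.* A shortest path within $C\cup\{v\}$ from $v$ to a given node of $C$ starts with an edge out of $v$ and has no collider. So it is directed. □

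## 3 Covariate Adjustment in Equivalent DAGs

Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint node sets of a DAG $\mathcal D$. The set $\mathbf Z$ is an *adjustment set* relative to $(\mathbf X,\mathbf Y)$, or *valid*, if
$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z)P(\mathbf z)\tag{1}$$
for every positive distribution $P$ that factorizes according to $\mathcal D$. A path from $\mathbf X$ to $\mathbf Y$ is *proper* if only its first node is in $\mathbf X$, and *causal* if it is directed towards $\mathbf Y$.

**Definition 2 (Adjustment Criterion).** *$\mathbf Z$ satisfies the adjustment criterion if*

(a) *it contains no descendant of a node outside $\mathbf X$ that lies on a proper causal path from $\mathbf X$ to $\mathbf Y$, and*

(b) *it blocks every proper non-causal path from $\mathbf X$ to $\mathbf Y$.*

A set is valid if and only if it satisfies this criterion (Shpitser, VanderWeele, and Robins 2010; Perković et al. 2018). Testing a set, and finding a valid subset of a given set, take linear time (van der Zander, Liśkiewicz, and Textor 2014). For a single exposure $X$, the parent set of $X$ is valid unless it meets $\mathbf Y$. If it does, no set is valid.

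The following observation is essentially contained in the results of Guo and Perković (2021).

**Lemma 3.** *Two Markov equivalent DAGs that share one adjustment set have the same adjustment sets.*

*Proof.* The same distributions factorize according to both DAGs. By (1), a shared set shows that $P(\mathbf y\mid do(\mathbf x))$ is the same in both, for each of these distributions. So (1) is the same condition on $\mathbf Z$ in both DAGs. □

## 4 Main Results

As in the framework of van der Zander and Liśkiewicz (2016), an instance may specify sets $\mathbf I\subseteq\mathbf R\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$ of mandatory and of measurable covariates. We call $\mathbf Z$ *feasible* if $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$. The instance is *unconstrained* if $\mathbf I=\emptyset$ and $\mathbf R=\mathbf V\setminus(\mathbf X\cup\mathbf Y)$.

**Definition 4 (Support and Coverage).** *The support of $\mathbf Z$ is the number of extensions of $\mathcal G$ in which $\mathbf Z$ is valid. Let $\mathrm{opt}$ be the largest support of a feasible set, and let $\mathrm{adj}$ be the number of extensions in which some feasible set is valid. If $\mathrm{adj}>0$, the coverage of the instance is $\mathrm{opt}/\mathrm{adj}$.*

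For an RCG with a single exposure $X$ we use the following notation.

- $H$ is the chain component of $X$, and $\Pi$ is the common parent set of its nodes.
- $J$ is the subgraph of $H$ induced by the neighbors of $X$, and $d=|J|$.
- In every extension the parents of $X$ are $\Pi\cup S$ for a clique $S$ of $J$. We call $S$ the *parent clique*. By (F3) every clique of $J$ occurs.

If $d=0$, all extensions have the same adjustment sets by Lemma 3. So we assume $d\ge1$. Being chordal, $J$ has at most $d$ maximal cliques.

**Function** FINDMAXSUPPORT$(\mathcal G,X,\mathbf Y,\mathbf R)$

1. Convert $\mathcal G$ to an RCG and determine $H$, $J$ and $\Pi$.
2. For each maximal clique $S$ of $J$, construct an extension with parent clique $S$. If it has valid subsets of $\mathbf R$, make one of them a candidate.
3. If $\Pi\subseteq\mathbf R$, find the most frequent parent clique $S\subseteq\mathbf R$ and make $\Pi\cup S$ a candidate.
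4. Return a candidate of largest support, or $\perp$ if there is none.

**Theorem 5.** *Let $\mathcal G$ be a chain graph, $X$ a single exposure and $\mathbf I=\emptyset$, with $\mathbf Y$ and $\mathbf R$ arbitrary. The support of any given set can be computed in time $\mathcal O(n^5)$. Within the same time,* FINDMAXSUPPORT *returns a feasible set of maximum support, or $\perp$ if $\mathrm{adj}=0$.*

Step 3 searches exponentially many cliques. It can be done efficiently because some clique is always frequent, a fact that also underlies the next theorem.

**Theorem 6.** *In the setting of Theorem 5 the coverage is at least $4/(n+2)^2$. Its minimum over all instances with $n$ nodes is*
$$\Theta\!\left(\frac{\log n}{n^2\log\log n}\right).$$
*This order is attained by unconstrained instances with one outcome in which $\mathcal G$ is a CPDAG and every extension has an adjustment set.*

**Theorem 7.** *In each of the following settings, finding a feasible set of maximum support is NP-hard, and the coverage can be $2^{-\Omega(n)}$:*

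(a) *a CPDAG with one exposure, one outcome and both constraints $\mathbf I$ and $\mathbf R$;*

(b) *a CPDAG with two exposures and a set of outcomes, unconstrained;*

(c) *a mixed graph obtained from a CPDAG by orienting some edges at the exposure, with one exposure and one outcome, unconstrained.*

We prove Theorem 6 in Section 7, Theorem 5 in Section 8 and Theorem 7 in Section 9. In Sections 5 to 8, $\mathcal G$ is an RCG, $X$ is a single exposure and $\mathbf I=\emptyset$.

## 5 Reducing Adjustment Sets to Parent Cliques

Extensions with the same parent clique $S$ have the same adjustment sets, because either $\Pi\cup S$ is valid in all of them or no set is valid in any. So we may say that a set is *valid for $S$*.

Call a node of $H-X$ an *exit* if $\mathcal G$ has a directed path, possibly of length zero, from it to $\mathbf Y$. Suppose that, in some extension, a node of $H-X$ has a child outside $H$ that is an ancestor of $\mathbf Y$. Then this node is an exit, since by (F1) we can skip every stretch of the path that lies inside a chain component.

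For a clique $S$ of $J$, let $\Gamma(S)$ be the set of nodes of $J$ that can be reached from an exit by a path in $H-X$ whose nodes, except possibly the last, are outside $S$. Related reachability sets are used in variants of IDA (Fang and He 2020; Liu et al. 2020). The first half of the next proof uses a standard condition for equivalence of covariate sets (Pearl and Paz 2014).

**Lemma 8.** *Let $\mathbf Z$ be valid for $S$. Then $\mathbf Z$ is valid for a clique $S'$ if and only if $S'\cap\Gamma(S)=S\cap\Gamma(S)$.*

*Proof.* Put $T=S\cap S'$. The cliques disagree on $\Gamma(S)$ if and only if $H-T-X$ has a path from an exit to the symmetric difference $S\triangle S'$. Indeed, a node of $\Gamma(S)\cap(S\triangle S')$ supplies such a path, and a shortest such path ends in $\Gamma(S)$.

Suppose there is no such path. Let $U$ be the union of the components of $H-T-X$ that contain no exit. Then $S\triangle S'\subseteq U$ and $U\cap\mathbf Y=\emptyset$. In particular, $\Pi\cup S'$ is disjoint from $\mathbf Y$ and hence valid for $S'$.

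Take any extension and consider the moral graph of the ancestors of $H\cup\mathbf Y$. Children of $U$ outside $H$ are not among these ancestors, and two parents in $H$ of a node of $H$ are already adjacent. So all neighbors of $U$ in the moral graph lie in $\Pi\cup T\cup\{X\}$, and this set d-separates $U$ from $\mathbf Y$. The right-hand side of (1) is therefore the same for $\Pi\cup S$, $\Pi\cup T$ and $\Pi\cup S'$. Thus $\Pi\cup S'$ is also valid for $S$, and by Lemma 3 the set $\mathbf Z$ is valid for $S'$.

Now suppose there is such a path, and that $\mathbf Z$ is valid for both cliques. Take a shortest one, from an exit $e$ to a node $v$. By symmetry let $v\in S'\setminus S$. The path avoids $S\cup\{X\}$, so in an extension with parent clique $S$ all its nodes are descendants of $X$ by Lemma 1. The path is chordless, so one of its nodes $u$ is an ancestor of both $e$ and $v$. Then $u$ lies on a causal path from $X$ to $\mathbf Y$, and $\Pi\cup S'$ contains its descendant $v$. So $\Pi\cup S'$ is valid for $S'$ but not for $S$, contradicting Lemma 3. □

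The next lemma explains the two kinds of candidates in the algorithm.

**Lemma 9.** *Let $\mathbf Z$ be valid for some clique of $J$, but for no maximal clique. Then $\mathbf Z$ is valid for exactly one clique $S$, and $\Pi\cup S\subseteq\mathbf Z$. Moreover, for some $v\in J$, the clique $S$ is the set of neighbors of $v$ in $\mathbf Z\cap J$.*

*Proof.* Let $S$ be inclusion-maximal among the cliques for which $\mathbf Z$ is valid. Choose $v\in J\setminus S$ adjacent to all of $S$. Since $\mathbf Z$ is not valid for $S\cup\{v\}$, Lemma 8 gives $v\in\Gamma(S)$. Extending the path to $v$ by one edge shows $S\subseteq\Gamma(S)$. By Lemma 8, every clique for which $\mathbf Z$ is valid contains $S$, and hence equals $S$.

By (F3), choose an extension in which $S,X,v$, in this order, form an initial clique of $H$. The component $C$ of $H-S-X$ that contains $v$ also contains an exit. By Lemma 1, applied to the components of $C-v$, it consists of descendants of $v$. So there is a causal path $X\to v\to\cdots\to\mathbf Y$, and $\mathbf Z$ contains no descendant of $v$.

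For $p\in\Pi\cup S$, the path $X\leftarrow p\to v\to\cdots\to\mathbf Y$ can therefore be blocked only at $p$. Hence $p\in\mathbf Z$. Finally, the neighbors of $v$ in $J\setminus S$ lie in $C$, so they are not in $\mathbf Z$. □

## 6 Counting Extensions by Parent Clique

Let $c(S)$ be the number of AMOs of $H$ in which $X$ has parent set $S$. By (F2), the number of extensions with parent clique $S$ is $c(S)$ times a factor that does not depend on $S$ and is computable by (F4). From now on we divide all supports, and $\mathrm{adj}$, by this factor.

We will describe all values $c(S)$ by only $\mathcal O(n)$ numbers. The idea of counting by reordering initial cliques comes from Wienöbst, Bannach, and Liśkiewicz (2023).

A *block* is a component $C$ of $H-J-X$. Its neighborhood $N(C)\subseteq J$ is a clique, since two nonadjacent neighbors would lie on a chordless cycle through $X$ and $C$. An orientation of the edges meeting $C$ is *passive* if it is acyclic, all edges between $N(C)$ and $C$ point into $C$, and the parents of every node of $C$ form a clique. Attaching a passively oriented block to an AMO gives an AMO.

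For a clique $S$ of $J$, let $H_S$ be the subgraph induced by $S$ and the blocks with $N(C)\subseteq S$. An *$S$-frame* consists of an AMO of $H_S$ and a passive orientation of every other block. We define:

- $b(S)$, the number of $S$-frames;
- $w(S)$, the number of AMOs of $J$ in which $S$ is initial and has a prescribed order.

The number $w(S)$ is positive and does not depend on the prescribed order.

**Lemma 10.** $c(S)=b(S)\,w(S)$.

*Proof.* Consider an AMO of $H$ in which $X$ has parent set $S$. The nodes of $J\setminus S$ are children of $X$, so $S$ is initial in $J$. No node of $J\setminus S$ has a parent in a block, because that parent would not be adjacent to $X$. By Lemma 1, a block with a neighbor in $J\setminus S$ consists of descendants of $X$. So it contains no parent of a node of $S$ either, and it is passive.

We thus obtain an $S$-frame, and an AMO of $J$ in which $S$ is initial and ordered as in the frame. Conversely, any such pair, together with the edges $S\to X\to J\setminus S$, is an AMO of $H$. □

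Call an $A$-frame *tight* if $A=\emptyset$ or the last node of $A$ has a parent outside $A$. Let $\beta(A)$ be the number of tight $A$-frames, and put
$$\mathcal A=\{\emptyset\}\cup\{N(C): C\text{ is a block}\}.$$
There are at most $n-d-1$ blocks, so $|\mathcal A|+d\le n$.

**Lemma 11.** *The $S$-frames correspond bijectively to the pairs consisting of a tight $A$-frame, for some $A\subseteq S$, and a linear order of $S\setminus A$. Hence*
$$b(S)=\sum_{A\subseteq S}\beta(A)\,|S\setminus A|!\,.\tag{2}$$
*Moreover, $\beta(A)=0$ unless $A\in\mathcal A$.*

*Proof.* Take an $S$-frame that is not tight, and let $v$ be the last node of $S$. By Lemma 1, every block of $H_S$ adjacent to $v$ consists of descendants of $v$, and so is passive. Deleting the edges between $v$ and $S\setminus\{v\}$ therefore gives an $(S\setminus\{v\})$-frame. Every such frame arises exactly once in this way for the given $v$. Repeating the step until the frame is tight gives the bijection.

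In a tight $A$-frame with $A\neq\emptyset$, the last node of $A$ has a parent in a block $C$ of $H_A$. This parent is adjacent to all of $A$, so $N(C)=A$. □

Let $f(S)$ be the number of components of the subgraph of $J$ induced by the common neighbors of $S$. For $S=\emptyset$ this subgraph is $J$. Fix an AMO $\mathcal D_0$ of $J$ for the rest of the paper.

**Lemma 12.** *In an AMO of $J$ in which $S$ is initial, exactly $f(S)$ nodes have parent set $S$. In $\mathcal D_0$, at least $f(S)-1$ nodes have parent set $S$.*

*Proof.* Consider a component of common neighbors all of whose nodes are children of all of $S$. Any further parent of such a node is adjacent to all of $S$, so it lies in the same component. Hence exactly one node of the component, its source, has parent set $S$.

If $S$ is initial, this applies to every component. Otherwise it applies to every component that contains no parent of the last node of $S$. These parents form a clique, so at most one component is excluded. □

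Let $\mathcal B$ consist of the sets $Pa_{\mathcal D_0}(u)$ and $Pa_{\mathcal D_0}(u)\cup\{u\}$ for $u\in J$, and put $\gamma(B)=(1-f(B))\,w(B)$.

**Lemma 13.** *Summing over the cliques $B$ of $J$, we have*
$$w(S)=\sum_{B\supseteq S}\gamma(B)\,|B\setminus S|!\,.\tag{3}$$
*Moreover, $\gamma(B)=0$ unless $B\in\mathcal B$.*

*Proof.* By Lemma 12, $\sum_v w(S\cup\{v\})=f(S)w(S)$, where $v$ ranges over the common neighbors of $S$. So $w(S)=\gamma(S)+\sum_v w(S\cup\{v\})$, and iterating gives (3). If $f(B)=0$, then $B$ is a maximal clique, so it consists of its last node in $\mathcal D_0$ and the parents of that node. If $f(B)\ge2$, then $B\in\mathcal B$ by Lemma 12. □

For disjoint $S^+,S^-\subseteq J$, let $c(S^+,S^-)$ be the sum of $c(S)$ over the cliques $S$ that contain $S^+$ and avoid $S^-$.

**Proposition 14.** *We have*
$$c(S^+,S^-)=\sum_{A,B}\beta(A)\,\gamma(B)\,(|B\setminus A|+1)!\;\frac{i!\,j!}{(i+j+1)!},\tag{4}$$
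*where $i=|S^+\setminus A|$ and $j=|S^-\cap B|$. The sum is over all $A\in\mathcal A$ and $B\in\mathcal B$ with $A\cup S^+\subseteq B$ and $A\cap S^-=\emptyset$.*

*Proof.* Insert (2) and (3) into Lemma 10. The coefficient of $\beta(A)\gamma(B)$ is the sum of $|S\setminus A|!\,|B\setminus S|!$ over all $S$ with $A\cup S^+\subseteq S\subseteq B\setminus S^-$. For the stated pairs, this counts the linear orders of $(B\setminus A)\cup\{X\}$ in which $i$ given nodes precede $X$ and $j$ given nodes follow it. For all other pairs it is zero. □

Counting with arbitrary prescribed edge directions is #P-hard (Wienöbst, Bannach, and Liśkiewicz 2023). The algorithm of Sharma (2023) takes time $\mathcal O(k!\,k^2n^4)$ if the prescribed edges inside each clique touch at most $k$ nodes. Formula (4) handles any number of prescribed edges at one node, where $k$ can be linear in $n$.

## 7 Bounds on the Coverage

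For a clique $A$ of $J$ and $q\ge0$, let
$$\Phi_q(A)=\sum_{S\supseteq A,\ |S\setminus A|=q}q!\,w(S).$$
This counts the pairs $(\mathcal D,S)$ in which $\mathcal D$ is an AMO of $J$, the clique $A$ is initial with a prescribed order, and $S\supseteq A$ is an initial clique with $q$ further nodes.

**Lemma 15.** *For every clique $A$ of $J$:*

(i) $\sum_q\Phi_q(A)\le(d+1)\,w(A)$;

(ii) $\Phi_q(A)\le q\,f(A)\,w(A)$ *for* $q\ge1$;

(iii) $\sum_q \frac{t\,(t+q-1)!}{q!}\,\Phi_q(A)\le w(A')$ *for* $A'\subsetneq A$ *and* $t=|A\setminus A'|$.

*Proof.* (i) A nonempty initial clique consists of its last node and the parents of that node. So an AMO of $J$ has at most $d+1$ initial cliques.

(ii) Given $(\mathcal D,S)$, let $u$ be the node of $S\setminus A$ that is last in $\mathcal D_0$. Reorder $S$ by moving $u$ directly behind $A$. This gives an AMO $\mathcal D'$ in which $u$ has parent set $A$. By Lemma 12 there are $f(A)w(A)$ possible pairs $(\mathcal D',u)$.

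The set $S\setminus A$ lies in the clique $(Pa_{\mathcal D_0}(u)\cup\{u\})\setminus A$. Since $S$ is initial in $\mathcal D'$, the set $S\setminus A$ consists of the first $q$ nodes of that clique in $\mathcal D'$. So $(\mathcal D',u)$ determines $S$. The old position of $u$, for which there are $q$ choices, then determines $\mathcal D$.

(iii) Let $S\supseteq A$ have $q$ further nodes. Consider the AMOs in which $S$ is initial, begins with $A'$ in its prescribed order, and ends with a node of $A\setminus A'$. There are $t(t+q-1)!\,w(S)$ of them, and all are counted by $w(A')$. In each of them $S$ consists of the last node of $A$ and its parents. So different sets $S$ give different AMOs. □

Call a clique $S$ *allowed* if $\Pi\cup S\subseteq\mathbf R$. Subsets of allowed cliques are allowed. Let $M$ be the largest value $c(A)$ of an allowed $A\in\mathcal A$, or $0$ if there is none. Let $\Sigma$ be the sum of $c(S)$ over all allowed cliques.

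**Proposition 16.** *We have $\Sigma\le(d+1)|\mathcal A|\,M$ and $\Sigma=\mathcal O\big(M\,n^2\log\log n/\log n\big)$.*

*Proof.* Lemmas 10 and 11 give $\beta(A)w(A)\le c(A)\le M$ for allowed $A\in\mathcal A$. They also give
$$\Sigma\le\sum_{A\in\mathcal A\text{ allowed}}\ \sum_q\beta(A)\,\Phi_q(A).\tag{5}$$
The first bound follows from Lemma 15(i). The second is derived from (5) in Appendix A.1. □

For the matching examples, let $H$ be any connected chordal graph containing $X$. Let $\mathcal G(H)$ be obtained by adding nodes $Y$ and $Y_0$, and edges into $Y$ from $Y_0$, from $X$ and from every node of $J$.

**Lemma 17.** *$\mathcal G(H)$ is a CPDAG. Relative to $(X,Y)$, every clique $S$ of $J$ is valid for $S$, and every set $\mathbf Z$ that is valid for $S$ satisfies $\mathbf Z\cap J=S$.*

*Proof.* Every directed edge lies in a v-structure involving $Y_0$, and every undirected edge can be oriented both ways by (F3). The clique $S$ is the parent set of $X$, so it is valid. If $v\in S$, the path $X\leftarrow v\to Y$ forces $v\in\mathbf Z$. If $v\in J\setminus S$, the path $X\to v\to Y$ forces $v\notin\mathbf Z$. □

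**Proposition 18.** *For every large $k$ there is a connected chordal graph $H$ with at most $4k+1$ nodes such that*
$$\frac{\max_S c(S)}{\sum_S c(S)}=\mathcal O\!\left(\frac{\log k}{k^2\log\log k}\right).$$

The construction is given in Appendix A.2.

*Proof of Theorem 6.* If $S$ is allowed, then $\Pi\cup S$ is feasible and valid for $S$. Hence $M\le\mathrm{opt}$.

Consider an extension with a feasible valid set. By Lemma 9, either its parent clique is allowed, or the set is also valid for a maximal clique of $J$. By Lemma 3, each of the at most $d$ maximal cliques accounts for at most $\mathrm{opt}$ such extensions. Therefore
$$\mathrm{adj}\le\Sigma+d\cdot\mathrm{opt}.$$
Since $(d+1)|\mathcal A|+d\le(d+1)(|\mathcal A|+1)\le(n+2)^2/4$, Proposition 16 gives both lower bounds.

For the upper bound take $H$ from Proposition 18 with $k=\lfloor(n-3)/4\rfloor$, pad $\mathcal G(H)$ with isolated nodes, and apply Lemma 17. □

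## 8 Algorithms for RCGs

**Computing the coefficients.** The numbers $w(S)$ and $c(S)$ count the extensions of chain graphs without v-structures:

- For $w(S)$, take $J$, order $S$, and direct all edges between $S$ and $J\setminus S$ away from $S$.
- For $c(S)$, split $H$ into three tiers, namely $H_S$, then $X$, then the remaining nodes. Direct all edges between tiers forwards. This is correct by the proof of Lemma 10.

Hence $\mathcal O(n)$ applications of (F4) give $\gamma$ on $\mathcal B$ and $b=c/w$ on $\mathcal A$. We then obtain $\beta$ from the triangular system (2). This takes time $\mathcal O(n^5)$. Afterwards formula (4) can be evaluated in time $\mathcal O(n^3)$.

**Computing the support of a given set.** By Lemma 9, if $\mathbf Z$ is valid for any clique, then it is valid for a maximal clique of $J$ or for the set of neighbors in $\mathbf Z\cap J$ of some $v\in J$. For each of these at most $2d$ sets that is a clique, we construct an extension by (F3) and test $\mathbf Z$ in it. If all tests fail, the support is $0$. If $\mathbf Z$ is valid for $S$, we compute $\Gamma(S)$ by a graph search. By Lemma 8 the support is
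$$c\big(\Gamma(S)\cap S,\ \Gamma(S)\setminus S\big).$$

**Finding the most frequent allowed clique.** We use a pruned search of the kind known from finding large Fourier coefficients (Kushilevitz and Mansour 1993). In Step 3 the empty clique is allowed, so $M>0$.

Start with the single pair $(\emptyset,\,J\setminus\mathbf R)$. For each $v\in J\cap\mathbf R$ in turn, replace every pair $(S^+,S^-)$ by $(S^+\cup\{v\},S^-)$ and $(S^+,S^-\cup\{v\})$. Then discard the pairs whose value (4) is less than $M$.

A most frequent allowed clique has $c(S)\ge M$, so it survives to the end. The pairs of one round describe disjoint families of allowed cliques. By Proposition 16, at most $(d+1)|\mathcal A|\le n^2$ of them survive. Hence $\mathcal O(n^3)$ pairs are examined in total.

With each pair we store, for every $(A,B)$, the numbers $i$ and $j$ and whether the term occurs in (4). Updating these data and evaluating (4) then takes time $\mathcal O(n^2)$ per pair. So Step 3 takes time $\mathcal O(n^5)$.

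**Correctness.** All candidates are feasible and have positive support, so the algorithm returns $\perp$ if $\mathrm{adj}=0$. Otherwise let $\mathbf Z$ be a feasible set of maximum support.

If $\mathbf Z$ is valid for a maximal clique, Step 2 finds a set with the same support, by Lemma 3. If not, Lemma 9 shows that the support of $\mathbf Z$ is $c(S)$ for an allowed clique $S$, and the candidate of Step 3 has at least this support. There are at most $d+1$ candidates, so Steps 2 and 4 stay within the time bound.

This proves Theorem 5.

## 9 Hard Cases

We prove all parts of Theorem 7 with one construction. Let $F$ be an undirected graph on a set $W$ of $\ell$ nodes, and let $p\ge2$ and $q,\mu\ge0$ be integers. The chordal graph $H$ consists of

- a clique $K=\{X\}\cup K_1\cup W\cup K_2$, where $|K_1|=p$ and $|K_2|=q$, and
- for every edge of $F$, $\mu$ further nodes, each adjacent only to the two ends of that edge.

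The three instances are the following.

(a) Take $\mathcal G(H)$ with $\mathbf I=K_1$ and $\mathbf R=K_1\cup W$.

(b) Add to $\mathcal G(H)$ a node $X'$ with parents $K_1\cup\{Y_0\}$. The new edges lie in v-structures, so this is again a CPDAG. Take $\mathbf X=\{X,X'\}$ and $\mathbf Y=\{Y\}\cup K_2$.

(c) Take $\mathcal G(H)$ and orient the edges $K_1\to X\to K_2$.

In each instance we claim two things. First, a feasible set $\mathbf Z$ can be valid only in extensions where $X$ has parent set $K_1\cup(\mathbf Z\cap W)$. Second, for every $T\subseteq W$ some feasible set is valid in all extensions where $X$ has parent set $K_1\cup T$. For (a) and (c) both claims follow from Lemma 17.

For (b), let $\mathbf Z$ be valid in an extension. No outcome is a parent of $X$, which excludes $K_2$. As in Lemma 17, a node of $K_1\cup W$ is in $\mathbf Z$ exactly if it is a parent of $X$. The paths $X'\leftarrow v\to Y$ force $K_1\subseteq\mathbf Z$. This proves the first claim.

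For the second, take $\mathbf Z=K_1\cup T\cup\{Y_0\}$. This set contains all parents of the exposures and none of their descendants. It blocks a proper non-causal path at the second node if the path starts with an edge into an exposure, and at the first collider otherwise. So it is valid.

In all three instances we thus have
$$\mathrm{opt}=\max_{T\subseteq W}c_T,\qquad \mathrm{adj}=\sum_{T\subseteq W}c_T,\qquad\text{where } c_T=c(K_1\cup T).$$

To compute $c_T$, fix an order of $K$. Let $u\notin K$ be attached to the edge $\{v,v'\}$, with $v$ before $v'$. If $u$ is not a sink, it is a parent of $v'$ and hence adjacent to all other parents of $v'$. This requires that $v,v'$ are the first two nodes of $K$ and that all other attached nodes are sinks. In that case the edge between $u$ and $v$ can point either way.

So the order extends to $1+2\mu$ AMOs if it begins with an edge of $F$, and to one AMO otherwise. Let $t=|T|$, and let $e(T)$ be the number of edges of $F$ inside $T$. Then
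$$c_T=h(t)\big[(p+t)(p+t-1)+4\mu\,e(T)\big],\qquad h(t)=(p+t-2)!\,(q+\ell-t)!\,.\tag{6}$$

**Lemma 19.** *Let $3\le\kappa\le\ell$. Put $p=(2\kappa-3)\ell^2$, $q=(2\kappa+1)\ell^2$ and $\mu=|K|^6$. Then $c_T\ge4\mu\binom\kappa2h(\kappa)$ if and only if $T$ is a clique of $F$ with $\kappa$ nodes.*

The proof is in Appendix A.3. Hence, for any feasible $\mathbf Z$ of maximum support, $F$ has a $\kappa$-clique if and only if $\mathbf Z\cap W$ is one. The construction has polynomial size, so NP-hardness follows from that of the clique problem (Karp 1972).

For the coverage take $\mu=0$ and $p=q=\ell$. Then $c_T=(\ell+t)!\,(2\ell-t)!$, so $\mathrm{opt}=\ell!\,(2\ell)!$. Counting the orders of $K$ with $K_1$ before $X$ and $K_2$ after $X$ gives $\mathrm{adj}=(3\ell+1)!\,\ell!^2/(2\ell+1)!$. By Stirling's formula the coverage is $\Theta((16/27)^\ell)$, while $n\le3\ell+4$. This proves Theorem 7.

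## 10 Discussion

When the DAGs of a chain graph have no common adjustment set for a single exposure, the set that serves the most DAGs can still be found in polynomial time, and it serves an inverse polynomial share of those that admit adjustment. Theorem 7(c) shows that this depends on the chain graph structure. Common adjustment sets can be found efficiently under arbitrary background knowledge, but sets of maximum support cannot, unless P = NP.

By Lemma 3, all adjustment sets of one extension have the same support. One can therefore take an extension in which our set is valid and compute a minimal or cheapest adjustment set there, with no loss of support. Maximum support does not identify the effect, so the support should be reported together with the estimate.

Our hardness proof for two exposures uses many outcomes. The unconstrained problem with several exposures and one outcome remains open. So does the problem for non-uniform weights on the extensions, such as the number of topological orders.

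## A Appendix

### A.1 The second bound of Proposition 16

For nonempty $A\in\mathcal A$, let $L_A$ be the union of the blocks $C$ with $N(C)=A$. These sets are pairwise disjoint. We first show that
$$\beta(A)\le b(A)\le\sum_{A'\subsetneq A}\beta(A')\,\big(|A\setminus A'|+|L_A|\big)!\,.\tag{7}$$

Fix a passive orientation of the blocks in $L_A$, for instance from an AMO with source $X$. Given an $A$-frame $\mathcal F$, replace its orientation of these blocks by the fixed one. The resulting $A$-frame is not tight, since in a tight frame the last node of $A$ has a parent in $L_A$. By Lemma 11 it corresponds to a tight $A'$-frame with $A'\subsetneq A$ and an order of $A\setminus A'$.

If $A'\ne\emptyset$, its last node $v$ has a parent in a block outside $L_A$, and this edge is also in $\mathcal F$. So in $\mathcal F$ the node $v$ has no parent in $L_A$. By Lemma 1 all nodes of $L_A$ are descendants of $v$. Thus all edges between $A'$ and $L_A$ point into $L_A$, which is also trivially true for $A'=\emptyset$. Consequently $\mathcal F$ is determined by the tight $A'$-frame and a topological order of $(A\setminus A')\cup L_A$. This proves (7).

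Let $r=\lceil n^{1/3}\rceil$, and let $g$ be the largest integer with $(g+2)!\le n^{1/6}$. Then $g=\Theta(\log n/\log\log n)$, and $1\le g<r$ for large $n$. We cover the terms of (5) by three groups. All cliques $A$ and $A'$ below are allowed members of $\mathcal A$, so $\beta(A)w(A)\le M$ and $\beta(A')w(A')\le M$.

*Terms with $A=\emptyset$ or $|L_A|>g$.* There are at most $1+n/g$ such sets $A$. By Lemma 15(i) they contribute at most $(1+n/g)\,nM$.

*Terms with $q<r$.* By Lemma 15(ii) and $\Phi_0(A)=w(A)$,
$$\sum_{q<r}\Phi_q(A)\le r^2\max(1,f(A))\,w(A).$$
Every node of $J$ has only one parent set in $\mathcal D_0$. So Lemma 12 gives $\sum_{A}\max(1,f(A))\le|\mathcal A|+d\le n$. These terms contribute at most $r^2nM=\mathcal O(n^{5/3}M)$.

*Terms with $A\neq\emptyset$, $|L_A|\le g$ and $q\ge r$.* The ratio $(t+q-1)!/q!$ does not decrease with $q$. So for every $A'\subsetneq A$ and $t=|A\setminus A'|$, Lemma 15(iii) gives
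$$\sum_{q\ge r}\Phi_q(A)\le\frac{r!}{t\,(t+r-1)!}\,w(A').$$
Together with (7) this yields
$$\beta(A)\sum_{q\ge r}\Phi_q(A)\le M\sum_{A'\in\mathcal A,\ A'\subsetneq A}\varepsilon_{|A\setminus A'|},\qquad \varepsilon_t=\frac{(t+g)!\,r!}{t\,(t+r-1)!}.$$
Here $\varepsilon_1=(g+1)!\le n^{1/6}$ and $\varepsilon_2=(g+2)!/(2r+2)\le n^{-1/6}$. The sequence decreases, since $\varepsilon_{t+1}/\varepsilon_t\le(t+g+1)/(t+r)\le1$.

There are at most $n^2$ pairs $(A',A)$. At most $n\log_2n$ of them have $t=1$, because $N$ vertices of a hypercube span at most $\frac N2\log_2N$ edges (Hart 1976). So these terms contribute at most $(n^{7/6}\log_2n+n^{11/6})M$.

Adding the three groups gives $\Sigma=\mathcal O(Mn^2/g)$. □

### A.2 Proof of Proposition 18

We first build a small graph in which one node is rarely the source. The graph $\Lambda_g$ consists of a path $u_1,\dots,u_g$, a clique $v_1,\dots,v_g$, and the edges $v_i-u_j$ for $i\le j$. In the order $u_1,v_1,u_2,v_2,\dots$ the earlier neighbors of each node form a clique, so $\Lambda_g$ is chordal. By (F3) it has at least $g!$ AMOs.

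If $u_1$ is the source, every chordless path starting at $u_1$ is directed. This applies to the paths
$$u_1,\dots,u_g;\qquad u_1,\dots,u_i,v_i;\qquad u_1,\dots,u_i,v_i,v_j\ \ (j>i);\qquad u_1,\dots,u_i,v_i,u_j\ \ (j\ge i+2).$$
They fix all edges except the $g-1$ edges $v_i-u_{i+1}$. Let $\rho$ be the number of all AMOs of $\Lambda_g$ divided by the number of those with source $u_1$. Then $\rho\ge g!/2^g$.

Choose the least $g$ with $g!/2^g\ge k$, so that $g=\Theta(\log k/\log\log k)$ and $\rho\ge k$. Put $s=\lfloor k/g\rfloor$.

Let $J$ consist of a clique $Q=\{a_1,\dots,a_k\}$ and $k$ pairwise nonadjacent *outer* nodes, each adjacent to all of $Q$. To obtain $H$, join $X$ to all of $J$. Then, for each $i\le s$, attach a copy of $\Lambda_g$ by identifying its node $u_1$ with $a_i$. The graph $H$ is connected and chordal, and it has $1+2k+s(2g-1)\le4k+1$ nodes.

Here $\mathcal A$ consists of $\emptyset$ and the sets $\{a_i\}$ with $i\le s$, and $b(\{a_i\})=\rho\,b(\emptyset)$ for these $i$. We divide $b$ and $c$ by $b(\emptyset)$. By (2), for nonempty $S$,
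$$b(S)=|S|!+(\rho-1)\,\big|S\cap\{a_1,\dots,a_s\}\big|\,(|S|-1)!\ \le\ \rho\,|S|!\,.$$

An acyclic orientation of $J$ is an AMO exactly if at most one outer node precedes the last node of $Q$. Hence, with $j=|S\cap Q|$,
$$w(S)=\begin{cases}(k-j)!\,\big(1+k(k-j)\big)&\text{if }S\subseteq Q,\\ (k-j)!&\text{if $S$ contains an outer node.}\end{cases}$$

By Lemma 10, every clique satisfies $c(S)\le\rho\,(k+1)!$:

- For $S=\emptyset$ we have $c(S)=k!\,(1+k^2)\le k\,(k+1)!$.
- For $\emptyset\ne S\subsetneq Q$ we have $c(S)\le\rho\,j!\,(k-j)!\,k^2\le\rho\,(k-1)!\,k^2$.
- For $S=Q$ we have $c(S)\le\rho\,k!$.
- If $S$ contains an outer node, then $c(S)\le\rho\,(j+1)!\,(k-j)!$.

For $j\ge1$, the average of $b(S)$ over the $j$-subsets of $Q$ is $j!\,(1+(\rho-1)s/k)\ge j!\,\rho s/k$. Therefore
$$\sum_Sc(S)\ \ge\ \sum_{j=1}^k\binom kj\,j!\,\frac{\rho s}{k}\,(k-j)!\,k(k-j)\ =\ \rho\,s\,k!\,\frac{k(k-1)}2 .$$
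The ratio in the proposition is thus at most $2(k+1)/(sk(k-1))=\mathcal O(g/k^2)$. □

### A.3 Proof of Lemma 19

Let $k=|K|$ and $\varphi(t)=\binom t2h(t)$. The choice of $p$ and $q$ gives
$$\kappa p-(\kappa-2)q=(\kappa-1)q-(\kappa+1)p=2\ell^2>(\kappa+1)\ell .$$
For $2\le t<\ell$ we have
$$\frac{\varphi(t+1)}{\varphi(t)}=\frac{(t+1)(p+t-1)}{(t-1)(q+\ell-t)}.$$
It follows that
$$\frac{\varphi(t)}{\varphi(t+1)}\le\frac{(\kappa-2)(q+\ell)}{\kappa p}<1\quad(2\le t<\kappa),\qquad
\frac{\varphi(t+1)}{\varphi(t)}\le\frac{(\kappa+1)(p+\ell)}{(\kappa-1)q}<1\quad(\kappa\le t<\ell).$$
Both bounds are fractions of integers with denominator at most $k^2$, so they are at most $1-k^{-2}$. Since $\varphi(0)=\varphi(1)=0$, we get $\varphi(t)\le(1-k^{-2})\varphi(\kappa)$ for all $t\ne\kappa$.

If $T$ is not a $\kappa$-clique, then $e(T)h(t)\le(1-k^{-2})\varphi(\kappa)$. For $t\neq\kappa$ this follows from $e(T)\le\binom t2$. For $t=\kappa$ it follows from $e(T)\le\binom\kappa2-1$ and $\binom\kappa2\le k^2$.

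Next, $h(t)\le\varphi(t)\le\varphi(\kappa)$ for $t\ge2$, and $h(0)\le k\,h(1)\le k^2h(2)$. So $(p+t)(p+t-1)h(t)\le k^4\varphi(\kappa)$ for all $t$. By (6) and $\mu=k^6$, every $T$ that is not a $\kappa$-clique satisfies
$$c_T\le\big(k^4+4\mu-4k^4\big)\varphi(\kappa)<4\mu\,\varphi(\kappa).$$
If $T$ is a $\kappa$-clique, (6) gives $c_T\ge4\mu\,\varphi(\kappa)$ directly. □
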